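# Global Convergence of Rank-Projected Kaczmarz Iterations for Dithered One-Bit Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVP-RKA recovers a low-rank matrix from dithered one-bit samples by projecting onto one random inequality and then truncating the singular value decomposition. We prove that this iteration converges globally, with no initialization, tuning, injected noise or knowledge of the signal norm. For bounded rank and norm, $d\times d$ matrices and $n$ Gaussian samples, its error after $i$ steps is $\tilde O(d^2/i+d/n)$. The bound is uniform over signals, does not involve their condition number, and is sharp in both terms. For a fixed rank-$r$ signal whose singular values exceed the resolution of the samples, the iterates converge linearly to a rank-$r$ matrix that satisfies every one-bit inequality. Its error has the optimal order $rd/n$, without logarithmic factors.

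## I. Introduction

A low-rank matrix can be recovered from far fewer linear measurements than it has entries, for instance by singular value projection (SVP) [3]. In *one-bit sensing*, each measurement is compared with a threshold and only the outcome is stored. Random thresholds, or dithers, make the magnitude of the signal identifiable. Every bit is then a linear inequality, and recovery becomes a nonconvex feasibility problem: find a low-rank point in a polyhedron.

Foucart and Lynch [4] gave recovery guarantees for this model. Building on the sparse case treated by Matsumoto and Mazumdar [5], Chen and Yuan [6] showed that projected gradient descent attains error $\tilde O(rd/n)$, which is optimal up to logarithms. Their method uses all samples at each step and is calibrated to the dither level and a norm bound. Their guarantee concerns the distance to the signal and does not place the output in the polyhedron.

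Yeganegi, Eamaz and Soltanalian [1] (see also [2]) proposed a parameter-free alternative, SVP-RKA. It applies a rank truncation after every step of the randomized Kaczmarz algorithm (RKA) [7]. They state that it converges linearly to a ball of radius $O((rd/n)^{1/4})$. Their argument treats rank truncation as 1-Lipschitz, but this map is discontinuous: compare $\operatorname{diag}(1+t,1)$ with $\operatorname{diag}(1,1+t)$. Section IV shows that the stated rate fails.

Existing theory does not fill the gap. Stochastic hard thresholding has been analyzed for batches of order $rd$ measurements [8], and sparse Kaczmarz methods with periodic thresholding [9]. Escape from rank-deficient spurious points has been studied asymptotically [10]. The saddle-point results [11]–[13] assume a Lipschitz Hessian, and they use injected noise, scheduled steps or a dispersive noise law. Here the Hessian is discontinuous, the noise has finite support, the step is fixed, and the feasible set is singular.

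In this paper we prove that SVP-RKA works as proposed. Theorem 1 gives its global rate. Theorem 2 shows that it solves the nonconvex feasibility problem itself. To our knowledge, this is the first guarantee of linear convergence, from a cold start, to a consistent rank-$r$ matrix in one-bit sensing.

The proof has two main ingredients. First, the sampling noise repels the iterates from rank-deficient matrices. Second, saddles are escaped, which we show by inserting a statistically undetectable number of extra rows into the run. Comparing two coupled runs, and converting displacement into descent, are ideas from [11], [13].

Section II formulates the problem. Section III proves the guarantees, Section IV shows that they are tight, and Section V concludes.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. $\mathcal M$ is the set of real $n_1\times n_2$ matrices of rank at most $r$. $P_r$ is the rank-$r$ truncated SVD, with ties broken by a fixed rule. For $X\in\mathcal M$ we fix an SVD $X=USV^\top$ with $S$ of size $r\times r$. The blocks of a matrix $G$ in the bases $[U,U_\perp]$, $[V,V_\perp]$ are $G_{11},G_{12},G_{21},G_{22}$. The tangent projection $\mathcal T_X$ sets $G_{22}$ to zero. The absolute constant $C$ may change from line to line.

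## II. Problem Formulation

Section II-A describes the samples, Section II-B the algorithm, and Section II-C the parameter regime.

### A. One-Bit Low-Rank Matrix Sensing

Let $X^\star\in\mathcal M$ with $\|X^\star\|_F\le R$, where $R\ge1$. As in [1, Proposition 1], the entries of $A_1,\dots,A_n$ and the thresholds $\tau_1,\dots,\tau_n$ are independent standard Gaussians. With $y_j=\langle A_j,X^\star\rangle$, the bits are $q_j=\operatorname{sgn}(y_j-\tau_j)\in\{\pm1\}$. The consistent matrices form the set
$$\mathcal P=\{X\in\mathcal M:\ q_j(\langle A_j,X\rangle-\tau_j)\ge0\text{ for all }j\}.$$
Define
$$g_j(X)=q_j\big(q_j(\tau_j-\langle A_j,X\rangle)\big)^+,\qquad \mathcal V(X)=\{j:g_j(X)\ne0\},\qquad f(X)=\frac1{2n}\sum_jg_j(X)^2 .$$
The function $f$ is convex and vanishes at $X^\star$. Moreover,
$$|g_j(X')-g_j(X)|\le|\langle A_j,X'-X\rangle|\,\mathbf 1\{j\in\mathcal V(X)\cup\mathcal V(X')\}.\tag{1}$$

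### B. SVP-RKA

At each step, draw a row $j$ independently with probability proportional to $\|A_j\|_F^2$, and set
$$X_{i+1}=P_r\big(X_i+G(X_i)\big),\qquad G(X)=g_j(X)A_j/\|A_j\|_F^2 .\tag{2}$$
This is the update of [1], with the sign convention used in its proof. The same samples are reused throughout, and $R$ is not an input. Averaging over the row gives $\mathbb EG(X)=-\eta\nabla f(X)$, where $\eta=n/\sum_j\|A_j\|_F^2$.

### C. Standing Assumptions

Let $d=n_2\ge n_1$, $\gamma=d/n$ and
$$Q=2Rr\,(n_2/n_1)\log n .$$
For a sufficiently large absolute constant $C_0$, we assume
$$n_1\ge Q^{C_0},\qquad n\ge Q^{C_0}d.\tag{3}$$
We write $a\lesssim b$ for $a\le Q^Cb$, and $a\asymp b$ when both directions hold. A term of norm $\lesssim b$ is written $O_Q(b)$. On matrices of rank $O(r)$, the three matrix norms are equivalent in this sense.

The proof uses $\epsilon=Q^{-C_1}$ and $\delta=Q^{-C_2}$. The constants $C_1,C_2,C_0$ are chosen large in that order. Hidden exponents never depend on $C_0$. Through Lemma 5, they do not depend on $C_1$ or $C_2$ either.

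## III. Theoretical Guarantees

Section III-A collects uniform properties of the samples. Sections III-B and III-C treat descent and escape from saddles. Sections III-D and III-E prove the two theorems.

### A. Uniform Guarantees for the Samples

**Lemma 1.** With probability at least $1-n^{-10}$, the following hold for all admissible $X^\star$ and all $X\in\mathcal M$. Here $\rho=\|X-X^\star\|_F$, $p=\min(\rho,1)$ and $\Lambda=20\log n$.

(a) $\|A_j\|\le3\sqrt d$ and $\frac12\le\|A_j\|_F^2/(n_1n_2)\le2$ for all $j$.

(b) $|\mathcal V(X)|\lesssim n(p+\gamma)$, and $\frac1n\sum_{j\in\mathcal V(X)}\langle A_j,H\rangle^2\lesssim(p+\gamma)\|H\|_*^2$ for all $H$.

(c) Given unit vectors $u\perp u'$ and $v\perp v'$, call $j$ *exceptional* if one of
$$|\langle A_j,X-X^\star\rangle|\le\Lambda\rho,\quad|u^\top A_jv|\le\Lambda,\quad|u^\top A_jA_j^\top u'|\le\Lambda\sqrt d,\quad|v^\top A_j^\top A_jv'|\le\Lambda\sqrt d$$
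fails. Then $\frac1n\sum_{j\text{ exceptional}}g_j(X)^2\lesssim\gamma\rho^2$.

(d) There are scalars $\alpha\gtrsim p$ and $\beta$ with $\|\nabla f(X)-\alpha X+\beta X^\star\|\lesssim\rho(\sqrt{p\gamma}+\gamma)$.

(e) If $p\ge Q^C\gamma$, $\operatorname{rank}H\le2$ and $\|H\|_F=1$, then $\gtrsim pn$ rows satisfy $|g_j(X)|\gtrsim\rho$ and $|\langle A_j,H\rangle|\gtrsim1$.

*Proof.* Part (a) is standard. Each event used below, as a set of pairs $(A,\tau)$, is a Boolean combination of boundedly many polynomial inequalities. These have bounded degree in $O(rd)$ parameters, namely the matrix factors, vectors and levels. Such a class has VC dimension $O(rd)$ [14]. The relative deviation inequalities [15, Theorem 5.1] therefore give, for all these events $E$,
$$|\mathbb P_nE-\mathbb PE|\lesssim\sqrt{\gamma\,\mathbb PE}+\gamma,\tag{4}$$
where $\mathbb P_n$ is the empirical measure.

For $J\subset[n]$, the supremum of $\sum_{j\in J}z_ju^\top A_jv$ over unit $z,u,v$ has mean $O(\sqrt{d+|J|})$ and is 1-Lipschitz in the data. Gaussian concentration, a union bound and the triangle inequality give
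$$\sum_{j\in J}\langle A_j,H\rangle^2\lesssim(d+|J|)\|H\|_*^2\quad\text{for all }J,H.\tag{5}$$

A row is exceptional with probability at most $n^{-4}$, so by (4) there are $\lesssim d$ exceptional rows. Now (1) and (5) give (c).

A row is violated only if $\tau$ lies between $y=\langle A,X^\star\rangle$ and $a=\langle A,X\rangle$. This has probability at most $p$, so (4) bounds $|\mathcal V(X)|$. Separating the exceptional rows proves (b) for $H=uv^\top$. The triangle inequality extends it to all $H$.

For (e), the event
$$|y|\le1,\qquad |a-y|\ge\rho/(10R),\qquad|\langle A,H\rangle|\ge1/(10R)$$
has probability at least $(0.48-0.16)/R$. Given such an $A$, consider the interval of length $\min(\rho/(20R),1)$ that starts at $y$ and points toward $a$. The threshold falls in it with probability $\gtrsim p$, and then $|g|\ge\rho/(20R)$. Apply (4).

For (d), Gaussian integration by parts gives $\mathbb E[-g(X)A]=\alpha X-\beta X^\star$, where $\alpha$ is the probability of violation. We have just seen that $\alpha\gtrsim p$. On nonexceptional rows, $g\,u^\top Av$ is bounded by $\Lambda^2\rho$ and vanishes outside an event of probability at most $p$. Integrating (4) over its level sets gives a deviation $\lesssim\rho(\sqrt{p\gamma}+\gamma)$. Exceptional rows contribute $\lesssim\rho\gamma$ to the empirical mean by (5), and to the true mean by Cauchy–Schwarz. ∎

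From now on the samples satisfy Lemma 1. Parts (b) and (e) give
$$f(X)\lesssim(p+\gamma)\rho^2,\qquad\text{and}\qquad f(X)\gtrsim p\rho^2\ \text{ if }p\ge Q^C\gamma.\tag{6}$$

### B. Descent at a Fixed Scale

Fix $\rho_0$ with $p_0=\min(\rho_0,1)\ge\gamma/\delta^2$. Through Lemma 5, we divide the signal, thresholds and iterates by $\rho_0$, which leaves (2) unchanged. In these units, put
$$F=f/p_0,\qquad h=\eta p_0\asymp p_0/d^2,\qquad s=d^{-4/3},\qquad\mathcal Z=\{X\in\mathcal M:\tfrac18\le F(X)\le4\}.$$
By (6), $\|X-X^\star\|_F\lesssim1$ when $F(X)\le4$, and $\|X-X^\star\|_F\asymp1$ on $\mathcal Z$.

Let $X,X'\in\mathcal M$ with $F(X)\le4$ and $\|X'-X\|_F\le1$. Let $G,G'$ be their steps for the same row. Since $\|G\|\lesssim|g_j|d^{-3/2}$, Lemma 1(a,b) and (1) yield
$$\mathbb EG=-h\nabla F(X),\quad\|\nabla F(X)\|\lesssim1,\quad\|G\|\lesssim\tfrac1d,\quad\mathbb E\|G\|\lesssim h\sqrt d,\quad\mathbb E\|G\|^2\lesssim\tfrac hd,\tag{7}$$
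$$\begin{gathered}\|\nabla F(X')-\nabla F(X)\|\lesssim\|X'-X\|_F,\qquad\mathbb E\|G'-G\|^2\lesssim\tfrac hd\|X'-X\|_F^2,\\ F(X')=F(X)+\langle\nabla F(X),X'-X\rangle+O_Q(\|X'-X\|_F^2).\end{gathered}\tag{8}$$
Exceptional rows contribute $\lesssim\gamma/d^3\lesssim\delta^2h/d$ to $\mathbb E\|G\|^2$, and the other rows have $\|G\|<s/8$. Hence, for unit $u\perp u'$ and $v\perp v'$,
$$\mathbb E\|G\|^2\mathbf 1\{\|G\|>\tfrac s8\}+\mathbb E(u^\top Gv)^2+\mathbb E|u^\top GG^\top u'|+\mathbb E|v^\top G^\top Gv'|\lesssim\delta^2\tfrac hd.\tag{9}$$
On $\mathcal Z$, Lemma 1(d), and Lemma 1(e) summed over $H=ue_k^\top$ for $k\le d$, give
$$\nabla F(X)=\alpha X-\beta X^\star+O_Q(\delta)\ \text{ with }\alpha\gtrsim1,\qquad\mathbb E\|G^\top u\|^2\gtrsim h/d.\tag{10}$$
The error term in (10) is in spectral norm.

The expansion in the next lemma is known [16]. We include a proof because we also need the analytic bound.

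**Lemma 2.** For $X\in\mathcal M$, we have $\|P_r(X+G)-X\|\le2\|G\|$. If $\sigma=\sigma_r(X)>0$, the map $G\mapsto P_r(X+G)-X$ extends holomorphically to $\|G\|<\sigma/4$, where its norm is at most $2\sigma$. For all real $G$,
$$P_r(X+G)=X+\mathcal T_XG+\begin{pmatrix}0&S^{-1}G_{21}^\top G_{22}\\G_{22}G_{12}^\top S^{-1}&G_{21}S^{-1}G_{12}\end{pmatrix}+O(\|G\|^3/\sigma^2),\tag{11}$$
and $P_r(X+G)-X-\mathcal T_XG=O(\|G\|^2/\sigma)$.

*Proof.* The first claim follows from $\sigma_{r+1}(X+G)\le\|G\|$. Write $\tilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. For real $\|G\|<\sigma/4$, the part discarded by $P_r$ is the upper right block of
$$\frac1{2\pi \mathrm i}\oint_{|\zeta|=\sigma/2}\zeta\,(\zeta-\tilde X-\tilde G)^{-1}d\zeta .$$
The resolvent has norm at most $4/\sigma$, also for complex $G$. Expand it in $\tilde G$ and take residues, using $(\zeta-\tilde X)^{-1}=\Pi/\zeta-\tilde X^\dagger+O(\zeta)$, where $\Pi$ projects onto $\ker\tilde X$. This gives (11). For $\|G\|\ge\sigma/4$, the remainder bounds follow from the first claim. ∎

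The curvature in (11) is unbounded near rank-deficient matrices. We offset it with the barrier
$$B(X)=-\sum_{k\le r}\log\frac{\sigma_k(X)^2+s^2}{\sigma_k(X^\star)^2+s^2},$$
which appears only in the analysis. By Weyl's inequality, $|B(X)|\lesssim1$ when $\|X-X^\star\|\lesssim1$. Put $\Gamma(X)=\|\mathcal T_X\nabla F(X)\|_F$ and $\varsigma^2=\sigma_r(X)^2+s^2$.

**Lemma 3.** There is $\kappa\asymp1/d$ such that $\Phi=F+\kappa B$ satisfies, for $X\in\mathcal Z$ with next iterate $X^+$,
$$\mathbb E\Phi(X^+)-\Phi(X)\le-h\Big(\tfrac12\Gamma(X)^2+Q^{-C}(d\varsigma)^{-2}-Q^C\delta\Big).$$

*Proof.* By (7) and (8),
$$\mathbb EF(X^+)-F(X)=-h\Gamma^2+\mathbb E\langle\nabla F,X^+-X-\mathcal T_XG\rangle+O_Q(h/d).$$
We claim that the middle term is $\lesssim\delta h(1+(d\varsigma)^{-2})$. Let $\sigma=\sigma_r(X)$. If $\sigma<s$, the term is $\lesssim h\sqrt d$ while $(d\varsigma)^{-2}\ge d^{2/3}/2$, so the claim holds.

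If $\sigma\ge s$, use (11), all of whose terms have rank $O(r)$.

- By (7) and (9), $\mathbb E\|G\|^3\lesssim\delta h/d^2$. This handles the remainder.
- Since $G_{22}G_{12}^\top=U_\perp^\top GG^\top U-G_{21}G_{11}^\top$, (9) gives $\|\mathbb EG_{22}G_{12}^\top\|\lesssim\delta h/d$. The other off-diagonal block is treated symmetrically.
- By (10), $(\nabla F)_{22}$ is a matrix of rank at most $r$ plus $O_Q(\delta)$. Pair $G_{21}S^{-1}G_{12}$ with the first part using (9), and with the second using (7).

The quadratic terms thus contribute $\lesssim\delta h/(d\sigma)$, which proves the claim.

For the barrier, set $\Sigma=(S^2+s^2I)^{1/2}$ and
$$Y_1=\Sigma^{-1}(SG_{11}^\top+G_{11}S)\Sigma^{-1},\qquad Y_2=\Sigma^{-1}U^\top GG^\top U\Sigma^{-1}.$$
Since $\sigma_k(X^+)\ge\sigma_k(U^\top(X+G))$ for $k\le r$, we have $B(X^+)-B(X)\le-\log\det(I+Y_1+Y_2)$. If $\|G\|\le\varsigma/8$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
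$$B(X^+)-B(X)\le-\operatorname{Tr}Y_1-\tfrac12\operatorname{Tr}Y_2+2\|Y_1\|_F^2 .$$
For larger $G$, the same bound holds after adding $O_Q(\|G\|^2/\varsigma^2)$, because $|B|\lesssim1$.

By (9), this extra term and $\|Y_1\|_F^2$ contribute $\lesssim\delta^2h/(d\varsigma^2)$ in expectation. By (10), $\mathbb E\operatorname{Tr}Y_2\gtrsim h/(d\varsigma^2)$. Also $|\mathbb E\operatorname{Tr}Y_1|\lesssim h\Gamma/\varsigma$. So, for an absolute $C'$,
$$\mathbb EB(X^+)-B(X)\le h\big(Q^{C'}\Gamma/\varsigma-Q^{-C'}/(d\varsigma^2)\big).$$
Take $\kappa=Q^{-3C'}/d$ and use $\kappa Q^{C'}\Gamma/\varsigma\le\frac12\Gamma^2+\frac12Q^{-4C'}(d\varsigma)^{-2}$. ∎

### C. Escape From Saddles by Row Insertion

Lemma 3 gives descent unless $\Gamma$ is small and $\sigma_r\gg1/d$. We now treat that case.

**Lemma 4.** Suppose $\frac14\le F(X_0)\le2$, $\Gamma(X_0)\le\epsilon$ and $\sigma=\sigma_r(X_0)\ge1/(\epsilon^3d)$. Then $\sigma\lesssim\epsilon$, and there is $N\asymp\sigma/h$ such that
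$$\mathbb P\big(\|\mathcal T_{X_0}(X_t-X_0)\|_F>\epsilon\sigma\text{ for some }t\le N\big)\ge1/100 .$$

*Proof.* **Step 1: an unstable direction.** Let $D=-(\nabla F(X_0))_{22}$ and $\mu=\|D\|$. Let $u,v$ be top singular vectors of $U_\perp DV_\perp^\top$. By convexity,
$$F(X_0)\le\langle\nabla F(X_0),X_0-X^\star\rangle\lesssim\mu+\epsilon,$$
so $\mu\asymp1$. By (10), the compression of $\beta X^\star$ to $[U,u]$ and $[V,v]$ is $\operatorname{diag}(\alpha S,\mu)+O_Q(\epsilon)$. This matrix is singular, since $\operatorname{rank}X^\star\le r$. Hence $\sigma\lesssim\epsilon$. (A related comparison of $\mu$ and $\sigma$ appears in [17].)

In this proof, tangent vectors at $X_0$ carry the Frobenius norm. Near $X_0$, the coordinate $x=\mathcal T_{X_0}(X-X_0)$ determines $X\in\mathcal M$ through
$$X=\psi(x)=X_0+x+U_\perp x_{21}(S+x_{11})^{-1}x_{12}V_\perp^\top .$$
On the ball $\|x\|\le\epsilon\sigma$, the map $\psi$ is 2-Lipschitz and takes values in $\mathcal Z$. One step of (2) is
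$$\Xi(x,G)=\mathcal T_{X_0}\big(P_r(\psi(x)+G)-X_0\big).$$
By Lemma 2, $\Xi$ is holomorphic and $O_Q(\sigma)$ for $\|x\|,\|G\|<\sigma/16$. By Cauchy's estimates, its derivatives of order $k\le4$ are $O_Q(\sigma^{1-k})$ for $\|x\|,\|G\|\le\sigma/32$. This covers every step taken from the ball, since $\|G\|\lesssim1/d\le\epsilon^3\sigma$.

We have $\Xi(x,0)=x$ and $\partial_G\Xi(x,0)=\mathcal T_{X_0}\mathcal T_{\psi(x)}$. Differentiating in $x$, the operator $Wx=\partial_x\partial_G\Xi(0,0)[x,-\nabla F(X_0)]$ is given by
$$(Wx)_{11}=0,\qquad(Wx)_{12}=S^{-1}x_{21}^\top D,\qquad(Wx)_{21}=Dx_{12}^\top S^{-1}.$$
It is self-adjoint with norm $\mu/\sigma$. Let $u_r,v_r$ be the last columns of $U,V$. The unit vector $w=\pm(uv_r^\top+u_rv^\top)/\sqrt2$ satisfies $Ww=(\mu/\sigma)w$. Set
$$L=I+hW,\quad b=\lceil\sigma/(\mu h)\rceil,\quad\lambda=\|L^b\|,\quad\ell=1+\lceil\log_2d\rceil,\quad N=\ell^2b .$$
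Then $\lambda\ge2$, and $L^t$ has spectrum in $[\frac13,3]$ for $t\le b$. Divide time into blocks of length $b$.

**Step 2: the coupling.** Suppose the conclusion fails. By Lemma 1(e), for one choice of the sign of $w$, there are $\gtrsim p_0n$ rows with $g_j(X_0)\langle A_j,w\rangle\gtrsim1$. Let $\nu$ be uniform on these rows. They lie in $\mathcal V(X_0)$, so
$$\mathbb E_\nu\langle A_j,H\rangle^2\lesssim\|H\|_*^2\quad\text{for all }H.\tag{12}$$

Put $K=d\sigma\ge\epsilon^{-3}$. Place each time $t<b$ in a set $\mathcal I$ independently with probability $K/b$. Start two chains $x_t,x_t'$ at $0$.

- At times outside $\mathcal I$, both use the same row, drawn as in (2).
- At times in $\mathcal I$, the chain $x$ waits and $x'$ uses a row drawn from $\nu$.

The rows used by $x'$ are independent. In the first block, the law of each has $\chi^2$-divergence $\lesssim(K/b)^2/p_0$ from the sampling law. The total relative entropy is therefore $\lesssim K^2/(bp_0)\asymp\sigma\lesssim\epsilon$.

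By Pinsker's inequality, $x'$ stays in the ball until time $N$ with probability at least $0.98$. The chain $x$ does so with probability at least $0.99$. Hence we may fix a set $\mathcal I$ with $K/2\le|\mathcal I|\le2K$ for which both stay with probability at least $0.96$.

**Step 3: linearization along $x_t$.** Let $\Delta_t=x_t'-x_t$. Let $G_t,G_t'$ be the steps of the row drawn at time $t$, evaluated at $\psi(x_t),\psi(x_t')$. Write
$$\Delta_{t+1}=J_t\Delta_t+\xi_t+e_t .$$
For $t\notin\mathcal I$, take $J_t=\partial_x\Xi(x_t,G_t)$ and $\xi_t=0$. For $t\in\mathcal I$, take $J_t=I$ and $\xi_t=\Xi(x_t,G_t)-x_t$. This defines $e_t$.

Each estimate below holds until one of the chains it involves leaves the ball. Write $\mathbb E_t$ for expectation given the past, and put
$$\theta_t=(\sigma+d^{-1/2}+\|\Delta_t\|/\sigma)\|\Delta_t\|\lesssim\epsilon\|\Delta_t\|.$$
For $t\notin\mathcal I$, we claim
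$$\|\mathbb E_tJ_t-L\|\lesssim\frac\epsilon b,\quad\mathbb E_t\|J_t-L\|^2\lesssim\frac{\epsilon^2}b,\quad\|\mathbb E_te_t\|\lesssim\frac{\theta_t}b,\quad\mathbb E_t\|e_t\|^2\lesssim\frac{\theta_t^2}b.\tag{13}$$
Recall that $h\asymp\sigma/b$ and $1/(d\sigma)\le\epsilon^3$. The first two bounds follow from (7), (8) and
$$J_t=I+\partial_x\partial_G\Xi(x_t,0)[\cdot,G_t]+O_Q(\|G_t\|^2/\sigma^2).$$
For the other two, split $e_t$ into two parts. The first is
$$\Xi(x_t',G_t')-\Xi(x_t',G_t)=\partial_G\Xi(x_t',0)[G_t'-G_t]+O_Q\big((\|G_t\|+\|G_t'\|)\|G_t'-G_t\|/\sigma\big).$$
It has mean $O_Q(h\|\Delta_t\|)$ and second moment $\lesssim h\|\Delta_t\|^2/d$.

The second part is the Taylor remainder in $x$, which vanishes at $G_t=0$. It is a linear function of $G_t$ of norm $\lesssim\|\Delta_t\|^2/\sigma^2$, plus $O_Q(\|\Delta_t\|^2\|G_t\|^2/\sigma^3)$. It has mean $O_Q(h\|\Delta_t\|^2/\sigma^2)$ and second moment $\lesssim h\|\Delta_t\|^4/(d\sigma^4)$. This proves (13).

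For $t\in\mathcal I$, we have $\|e_t\|\lesssim\|\Delta_t\|\|G_t\|/\sigma+\|G_t'-G_t\|$. Then (1) and (12) give
$$\|J_t-L\|\lesssim1/b,\quad\mathbb E_t\|e_t\|^2\lesssim(\theta_t/K)^2,\quad\|\mathbb E_t\xi_t\|\lesssim d^{-2},\quad\mathbb E_t\|\xi_t\|^2\lesssim d^{-3}.\tag{14}$$

For a stopped process on a block starting at $t_0$, write $[\![z]\!]=(\mathbb E_{t_0}\max_t\|z_t\|^2)^{1/2}$. Let $\sum z$ denote its partial sums. Then
$$[\![\textstyle\sum z]\!]^2\lesssim\mathbb E_{t_0}\big(\sum_t\|\mathbb E_tz_t\|\big)^2+\sum_t\mathbb E_{t_0}\|z_t\|^2 .$$
For vectors, this follows from Doob's inequality. For operators, also use the Schatten-norm bound $\mathbb E\|Y+Z\|_k^2\le\mathbb E\|Y\|_k^2+(k-1)\mathbb E\|Z\|_k^2$, valid for $k\ge2$ when $\mathbb E[Z\mid Y]=0$ [18], with $k$ of order $\log d$.

Apply this to (13) and (14), using the triangle inequality for $e_t$ and $J_t-L$ on $\mathcal I$. For any adapted process $\phi_t$, we obtain
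$$[\![\textstyle\sum(J-L)\phi]\!]\lesssim\epsilon[\![\phi]\!],\qquad[\![\sum e]\!]\lesssim[\![\theta]\!],\qquad[\![\sum\xi]\!]\lesssim\Theta:=\sqrt\sigma/d .$$
If $\phi_{t+1}=J_t\phi_t+z_t$, summation by parts and absorption of $\epsilon[\![\phi]\!]$ now give
$$[\![\phi_t-L^{t-t_0}\phi_{t_0}]\!]\lesssim\epsilon\|\phi_{t_0}\|+[\![\textstyle\sum z]\!].\tag{15}$$
Apply (15) to the products of the $J_t$, and to $\Delta_t$. There are only $\ell^2\lesssim1$ blocks. By Markov's inequality, the following hold outside an event of probability $0.01$:

(i) In every block, $\|J_{t-1}\cdots J_{t_0}-L^{t-t_0}\|\lesssim\epsilon$.

(ii) In the first block, $\|\Delta_t\|\lesssim\Theta$. In every later block, $\|\Delta_t-L^{t-t_0}\Delta_{t_0}\|\lesssim\epsilon\|\Delta_{t_0}\|$.

**Step 4: confinement prevents early growth.** Suppose both chains stay and (ii) holds. Let $a_k=\|\Delta_{kb}\|$. Since $\|L^bx\|^2\le\|x\|\|L^{2b}x\|$, property (ii) gives
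$$a_{k+1}^2\le(1+Q^C\epsilon)a_ka_{k+2}\qquad(k\ge1).$$
So either all these $a_k$ vanish, or $\log a_k+Q^C\epsilon k^2$ is convex on $1\le k\le\ell^2$. At the endpoints, $a_1\lesssim\Theta$ and $a_{\ell^2}\le2\epsilon\sigma\le d\Theta$. Since $d^{1/(\ell+1)}\le2$, interpolation yields
$$\|\Delta_t\|\lesssim\Theta\quad\text{for all }t\le\ell b.\tag{16}$$

**Step 5: the inserted rows force growth.** Stop also when (16) first fails. Before that time,
$$\theta_t\lesssim\frac\sigma d\Big(\sqrt\sigma+\frac1{\sqrt{d\sigma}}+\frac1{d\sigma}\Big)\lesssim\sqrt\epsilon\,\frac\sigma d .$$
Apply (15) with $\phi_{t_0}=0$ and $z=e$. Outside a further event of probability $0.01$, the errors $e_t$ of each of the first $\ell$ blocks contribute $O_Q(\sqrt\epsilon\,\sigma/d)$ at the end of that block.

Let $\Psi_t=J_{\ell b-1}\cdots J_t$. A product over the tail of a block is the full block product times the inverse of an initial product. So (i) gives $\|\Psi_t-L^{\ell b-t}\|\lesssim\epsilon\lambda^\ell$. For $t\in\mathcal I$, the vector $w_t=\lambda^{-\ell}\Psi_{t+1}^\top w$ therefore equals $c_tw+O_Q(\epsilon)$, with $c_t\in[\frac13,1]$.

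Expanding $\lambda^{-\ell}\langle w,\Delta_{\ell b}\rangle$ shows that, with probability at least $0.94$, both chains stay, (i) holds, and
$$\sum_{t\in\mathcal I}\langle w_t,\xi_t\rangle\lesssim\Theta/d+\sqrt\epsilon\,\sigma/d\lesssim\sqrt\epsilon\,\sigma/d.\tag{17}$$

Now condition on the rows drawn outside $\mathcal I$. They determine every $x_t$, $J_t$ and $w_t$, while the inserted rows remain independent with law $\nu$. Suppose that $x$ stays in the ball and (i) holds. Then
$$\langle w_t,\xi_t\rangle=\langle H_t,G_t\rangle+O_Q(\|G_t\|^2/\sigma),$$
where $H_t=\partial_G\Xi(x_t,0)^\top w_t$ satisfies $\|H_t-c_tw\|_*\lesssim\epsilon$. By (1), (12) and Cauchy–Schwarz,
$$\mathbb E_\nu\Big|\langle w_t,\xi_t\rangle-c_t\frac{g_j(X_0)\langle A_j,w\rangle}{\|A_j\|_F^2}\Big|\lesssim\frac\epsilon{d^2}.$$
The subtracted term is $\gtrsim d^{-2}$ on the support of $\nu$. By Markov's inequality, the sum in (17) is $\gtrsim K/d^2=\sigma/d$ with conditional probability at least $0.99$. For large $C_1$, this contradicts (17). ∎

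### D. Global Convergence Guarantee for SVP-RKA

**Lemma 5.** Let $F(X_0)\le1$ and $T=\lceil\epsilon^{-8}/h\rceil$. With probability at least $1-n^{-10}$, we have $F(X_i)\le2$ for all $i\le T$, and $F(X_T)\le\frac12$.

*Proof.* We first show that from any state with $\frac14\le F\le2$, taken as time zero, there is a bounded stopping time $t_*\ge1$ such that the path stays in $\mathcal Z$ and
$$\mathbb E\Phi(X_{t_*})-\Phi(X_0)\le-\epsilon^7h\,\mathbb Et_*.\tag{18}$$
If $\Gamma>\epsilon$ or $\sigma_r<1/(\epsilon^3d)$, Lemma 3 gives (18) with $t_*=1$.

Otherwise, let $t_*$ be the minimum of $N$ and the exit time in Lemma 4. An increment of the coordinate $x_t$ has second moment $\lesssim h/d$. Its mean has norm at most $h\Gamma(X_t)+Q^Ch/(d\sigma)$. Hence
$$\frac{\epsilon\sigma}{100}\le\mathbb E\|x_{t_*}\|\le\mathbb E\sum_{t<t_*}h\Gamma(X_t)+O_Q\big(1/d+\sqrt{\sigma/d}\big).$$
The last term is $\lesssim\epsilon^{3/2}\sigma$. Cauchy–Schwarz gives $\mathbb E\sum_{t<t_*}h\Gamma(X_t)^2\gtrsim\epsilon^2Nh$, and Lemma 3 gives (18).

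Concatenate these stopping times. Since $-1\le\Phi\le5$ on $\mathcal Z$, the expected exit time from $\{\frac14\le F\le2\}$ is at most $6\epsilon^{-7}/h$, from any state. By the Markov property, the exit occurs by time $T$ except with probability $n^{-11}$.

It remains to exclude upward excursions. From $\mathcal Z$, an increment of $\Phi$ is $O_Q(1/d)$. Its second moment is $\lesssim hd^{-1/3}$, because $B$ has Lipschitz constant $\lesssim1/s$. Sum the centered increments of the steps taken from $\mathcal Z$. By Freedman's inequality [19], this martingale stays within $1/100$ of zero until time $T$, except with probability $n^{-11}$.

By Lemma 3, the total upward drift is $\lesssim\delta\epsilon^{-8}$. Also $|\Phi-F|\lesssim1/d$. Thus $F$ rises by at most $1/10$ along any stretch of the path in $\mathcal Z$. A single step from $\{F\le4\}$ changes $F$ by $O_Q(1/d)$. So $F$ never reaches $2$, falls below $\frac14$ by time $T$, and then stays below $\frac12$ through time $T$. ∎

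We return to the original units and absorb $\epsilon$ and $\delta$ into the hidden powers of $Q$.

**Theorem 1 (Global convergence).** Assume (3). With probability at least $1-n^{-10}$ over the samples, the following holds for every $X^\star\in\mathcal M$ with $\|X^\star\|_F\le R$, every $X_0\in\mathcal M$ and every horizon $i_{\max}$. With probability at least $1-i_{\max}n^{-10}$ over the row choices,
$$\|X_i-X^\star\|_F\le Q^C\Big(\frac{d^2}i+\frac dn\Big)\qquad\text{whenever }\ Q^Cd^2\log(2+\|X_0\|_F)\le i\le i_{\max}.$$

*Proof.* Lemma 5 takes the bound $f\le\varphi$ to $f\le\varphi/2$, where $\varphi=\min(\rho_0^2,\rho_0^3)$. This takes $\lesssim d^2/\min(1,\rho_0)$ steps, during which the error is $\lesssim\rho_0$.

By (6), we may start from a power of two with $1\le\varphi\lesssim(1+\|X_0\|_F)^2$. Level $1$ is reached after $\lesssim d^2\log(2+\|X_0\|_F)$ steps. From then on, the epoch lengths grow geometrically. So the epoch at scale $\rho_0$ ends within $\lesssim d^2/\rho_0$ further steps. At the last scale with $\rho_0\ge\gamma/\delta^2$, repeat Lemma 5 at the same level. A union bound over at most $i_{\max}$ epochs completes the proof. ∎

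Theorem 1 assumes nothing about the spectrum of $X^\star$, whose rank may be smaller than $r$. Both $X^\star$ and $X_0$ may depend on the samples.

### E. Linear Convergence to a Consistent Matrix

**Theorem 2 (Consistent reconstruction).** Assume (3). Fix $X^\star\in\mathcal M$ with $\|X^\star\|_F\le R$ and $\sigma^\star=\sigma_r(X^\star)\ge Q^{C_0}d/n$. Let $X_0\in\mathcal M$ with $\|X_0\|_F\le n$. With probability at least $1-n^{-3}$ over the samples and row choices, the iterates converge to some $\hat X\in\mathcal P$, and
$$\|\hat X-X^\star\|_F\le CR^2\,\frac{rd}n,\qquad\|X_i-\hat X\|_F\le\exp\Big(-\frac i{Q^Cnd}\Big)\quad\text{for all }i\ge Q^Cnd .$$

*Proof.* By Theorem 1, outside probability $2n^{-4}$, the iterates stay within some $\rho_1\asymp\gamma$ of $X^\star$ from a time $i_1\lesssim nd$ until time $n^6$. Let $\mathcal B\subset\mathcal M$ be the ball of radius $2\rho_1$ around $X^\star$. The additional events on the samples used below fail with total probability $O(n^{-10})$.

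**Step 1: a consistent matrix with a margin.** Let $u_\star$ be a top left singular vector of $X^\star$, and let $V_\star$ be its right singular frame. The vectors $z_j=(I-V_\star V_\star^\top)A_j^\top u_\star$ are independent standard Gaussians in dimension $k=d-r$. They are independent of all pairs $(y_j,\tau_j)$.

Put $\omega=d/(Cn\log n)$ and $J=\{j:|y_j-\tau_j|\le\omega\}$. By Chernoff's bound, $|J|\le2n\omega$. Define
$$X^\circ=X^\star+u_\star z^\top\in\mathcal M,\qquad z=\frac\omega k\sum_{j\in J}q_jz_j .$$
Given $z_i$, the terms $j\ne i$ of $\langle z_i,z\rangle$ sum to a centered Gaussian of standard deviation at most $(\omega/k)\sqrt{|J|}\,\|z_i\|$. For large $C$, all these sums are at most $\omega/4$ in absolute value. Also $\|z_i\|^2\ge3k/4$ for all $i$, and $\|z\|\le\omega$. Hence
$$q_i(\langle A_i,X^\circ\rangle-\tau_i)\ge\omega/2\quad\text{for all }i.$$

**Step 2: a gradient inequality.** For $X\in\mathcal B$, let $g=(g_j(X))_j$ and $Y=\sum_jg_jA_j=-n\nabla f(X)$. Lemma 1(b) gives $\|Y\|\lesssim\sqrt d\|g\|_2$. The margin gives $\langle Y,X^\circ-X\rangle\ge\frac\omega2\|g\|_1$.

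In the blocks of $X$, we have $X^\circ_{22}=X^\circ_{21}(X^\circ_{11})^{-1}X^\circ_{12}=O_Q(\gamma^2/\sigma^\star)$. Since $\omega\asymp\gamma$,
$$\|g\|_1\lesssim\|\mathcal T_XY\|_F+(\gamma/\sigma^\star)\sqrt d\|g\|_2 .$$
The same bound holds for $\|\sum_jg_jz_j\|\le\|Y^\top u_\star\|$, because $\|U_\perp^\top u_\star\|\lesssim\gamma/\sigma^\star$.

By [20, Theorem 1], with probability $1-Ce^{-k/C}$, every $g\in\mathbb R^n$ satisfies
$$\Big\|\sum_jg_jz_j\Big\|\ge\tfrac14\sqrt k\|g\|_2-9\sqrt{\log n}\,\|g\|_1 .$$
Combine these bounds and absorb the term containing $\gamma/\sigma^\star\le Q^{-C_0}$. This gives $\|\mathcal T_XY\|_F\gtrsim\sqrt d\|g\|_2$, that is,
$$\|\mathcal T_X\nabla f(X)\|_F^2\gtrsim\gamma f(X)\quad\text{on }\mathcal B.\tag{19}$$

**Step 3: convergence.** On $\mathcal B$, Lemma 1 gives $\|\nabla f\|\lesssim\gamma^2$ and $\mathbb E\|G\|^2\lesssim f/d^3$. It also bounds the first-order Taylor remainder of $f$ by $O_Q(\gamma\|X^+-X\|_F^2)$. By Lemma 2 and (19),
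$$\mathbb Ef(X^+)\le f(X)-\eta\|\mathcal T_X\nabla f(X)\|_F^2+Q^C\gamma f(X)/d^3\le(1-\vartheta)f(X),$$
where $\vartheta\asymp1/(nd)$.

Let $t_*$ be the first exit time from $\mathcal B$ after $i_1$. Restricted to $\{i<t_*\}$, both $f(X_i)$ and $\|X_{i+1}-X_i\|_F^2$ have expectation at most $e^{-\vartheta(i-i_1)}$. By Markov's inequality and a union bound, outside probability $n^{-4}$,
$$\|X_{i+1}-X_i\|_F\le n^4e^{-\vartheta(i-i_1)/4}\quad\text{for all }i_1\le i<t_*.$$
The path after time $n^6$ thus has length less than $\rho_1$, so $t_*=\infty$. The iterates converge at the stated rate. Almost surely on this event $\sum_if(X_i)<\infty$, so $\hat X\in\mathcal P$.

**Step 4: the radius of $\mathcal P$.** We localize to rows near their thresholds, as in margin-based learning [21]. For $\|H\|_F=1$, write
$$\langle A_j,H\rangle=c_H(y_j-\tau_j)+Z_j(H),\qquad|c_H|\le1.$$
Here $Z_j$ is a centered Gaussian process independent of $y_j-\tau_j$, with variance at least $1/(1+R^2)$.

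Put $\omega'=C'Rrd/n\le1/(4R)$. By Chernoff's bound, at least $C'rd/10$ rows have $|y_j-\tau_j|\le\omega'$. Conditionally on these differences, each event $q_jZ_j(H)\le-1/(2R)$ has probability at least $1/5$. As $H$ ranges over unit matrices of rank at most $2r$, these events have VC dimension $O(rd)$. For a large absolute $C'$, the VC inequality shows that every such $H$ has one of these rows, except with probability $e^{-d}$.

If $X^\star+tH\in\mathcal P$ with $t\ge0$, that row gives $0\le\omega'(1+t)-t/(2R)$. Hence $t\le4R\omega'$. ∎

## IV. Tightness of the Guarantees

No decoder has worst-case error below order $rd/n$ [6, Theorem 1]. The same order is necessary on average. Indeed, $\mathcal M$ contains a unit ball of dimension $rd$, which $n$ hyperplanes cut into at most $(en/(rd))^{rd}$ cells, and a volume comparison applies.

The other term in Theorem 1 is intrinsic to the algorithm.

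**Proposition 1.** On the event of Lemma 1, let $X_0\in\mathcal M$, $\rho=\|X_0-X^\star\|_F\in[\gamma,1]$ and $\sigma_r(X^\star)\ge2\rho$. Then $\mathbb E\|X_i-X^\star\|_F\ge\rho/4$ for all $i\le Q^{-C}d^2/\rho$.

*Proof.* Stop when the distance from $X_0$ exceeds $\rho/2$. Until then, $\sigma_r\ge\rho/2$, $\|\mathbb EG\|\lesssim\rho^2/d^2$ and $\mathbb E\|G\|^2\lesssim\rho^3/d^3$. By Lemma 2, the expected stopped displacement is
$$\lesssim i\rho^2/d^2+\sqrt{i\rho^3/d^3}.$$
This is at most $\rho/4$ in the stated range. So the process has stopped with probability at most $\frac12$. ∎

For example, take $r=1$, $n_1=n_2=d$, $n=d^5$, $\|X^\star\|_F=1$ and $\rho=d^{-1/2}$. The scaled condition number in [1, Lemma 1] is then $O(d)$, so that lemma predicts error $O(1/d)$ after $O(d^2\log d)$ steps. By Proposition 1, the expected error is still at least $d^{-1/2}/4$ after $d^{5/2}/\log^Cd$ steps.

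## V. Summary

SVP-RKA converges from every starting point using only the randomness of its row choices. For bounded rank, norm and aspect ratio, its error $d^2/i+d/n$ is sharp up to logarithms. When the singular values of a fixed signal exceed the resolution of the samples, it converges linearly to a consistent rank-$r$ matrix with the optimal error $O(rd/n)$.

The analysis covers noiseless Gaussian samples with one threshold per measurement. Condition (3) limits the rank to a small power of the dimension, and we have not optimized the exponents. Whether the uniform bound of Theorem 1 holds with linear dependence on $r$, as it does for the full-gradient method of [6], remains open.
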